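# Recurrence and weak ergodicity of inhomogeneous birth and death processes with transitions from and to the origin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inhomogeneous birth and death processes with bounded intensities, catastrophes, and batch arrivals at the origin. We ask whether such a process must be weakly ergodic if it returns to the origin with probability one. For a fixed distribution of the batch size $B$ we give two exact answers. If the birth and death intensities are arbitrary and the catastrophe intensities have the form $b_n\beta(t)$, the implication always holds if and only if the hazard rate of $B$ is bounded away from zero and $b_n$ is nonincreasing up to a constant factor. For the $M_t/M_t/S$ queue with batch arrivals when empty and state-independent (possibly absent) catastrophes, it always holds if and only if $\mathsf P(B\ge n)=O(n^{-2})$. Thus for the queue a finite mean is not enough, and a finite variance is not needed.

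## 1. Introduction

The object of this paper is a continuous-time Markov chain $X(t)$ on $\{0,1,2,\dots\}$ with bounded time-dependent intensities. A state $n\ge1$ is left for $n+1$, $n-1$ or $0$ with intensities $\lambda_n(t)$, $\mu_n(t)$ and $\beta_n(t)$. The origin is left for $n$ with intensity $r_n(t)$. We call the last two kinds of transitions *catastrophes* and *batches*. Such chains describe queues with mass exodus and mass arrivals when empty; for the homogeneous theory see [1, 2, 3].

Our starting point is the paper [4] of Zeifman, Korotysheva, Satin, Razumchik, Korolev and Shorgin, which continues [5]. It proves weak ergodicity when $\int_0^\infty\inf_n\beta_n(t)\,dt=\infty$, and it extends truncation bounds from exponentially decaying $r_n(t)$ to slower decay. The ergodicity bounds were carried over to more general queues in [6]. These criteria do not apply when $\inf_n\beta_n(t)\equiv0$. The bounds of [7] need no catastrophes, but they assume a sign condition that fails for $X(t)$ as soon as batches of size three or more occur. Batch arrivals when empty are treated for a finite state space in [8].

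We ask whether it is enough that the process return to the origin almost surely. For constant or periodic intensities it is, by Orey's theorem [9] applied to a skeleton chain. It is also enough for ordinary birth and death processes with any time dependence, because two copies cannot change order without meeting [10]. But a batch lets the lower copy jump over the upper one, and a catastrophe lets the upper copy fall below the lower one. We show that this can keep two copies apart forever, and we determine when.

Let $r_n(t)=g_nr(t)$, where $(g_n)_{n\ge1}$ is a probability distribution, and put $G_n=\sum_{k\ge n}g_k$.

* Let $\beta_n(t)=b_n\beta(t)$. Recurrence implies weak ergodicity for all bounded $\lambda_n,\mu_n,r,\beta$ exactly when there is $c>0$ with $g_n\ge cG_n$ for all $n$ and $b_m\ge cb_n$ for all $m<n$ (Theorem 2).
* For the $M_t/M_t/S$ queue with state-independent catastrophes, the corresponding condition is $\sup_nn^2G_n<\infty$ (Theorem 5). Under this condition, and unless the arrival, service and catastrophe intensities are all integrable, we also find the limiting distance between any two solutions, without assuming recurrence (Theorem 4).

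The proofs use coupling rather than the logarithmic norm. The main step, Theorem 3, borrows the idea of the Marcinkiewicz integral [11, Ch. I]: a gap of width $W$ at distance $i$ contributes $W^2/i^2$, and these contributions add up to a multiple of $W$.

Section 2 contains the notation and a general construction of counterexamples. Section 3 treats state-dependent intensities. Section 4 gives the ergodicity bounds for the queue, and Section 5 shows that their tail condition is necessary. Examples and open questions follow. Each statement is placed at the end of its derivation.

## 2. Description of the process and an auxiliary construction

All intensities are measurable, and the total intensity out of any state is at most a constant $L$. Unlike [4], we do not require them to be combinations of finitely many functions of time, although this holds for the queue of Sections 4 and 5.

Let $\mathsf P_{s,x}$ be the law of the process with $X(s)=x$, let $p_{xj}(s,t)$ be its transition probabilities, and let $\sigma=\inf\{t\ge s:X(t)=0\}$. We write $\mathbf p(t)$ for the distribution of $X(t)$ and $\|\cdot\|$ for the $l_1$-norm. The distance
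$$
\delta_{s,t}(x,y)=\tfrac12\sum_j|p_{xj}(s,t)-p_{yj}(s,t)|
$$
is nonincreasing in $t$.

The process is *weakly ergodic* if $\|\mathbf p^*(t)-\mathbf p^{**}(t)\|\to0$ for any two initial distributions. It is *recurrent* if $\mathsf P_{s,x}(\sigma<\infty)=1$ for all $s,x$. Equivalently, the event
$$
\mathcal R=\{X(t)=0\text{ for arbitrarily large }t\}
$$
has probability one under every $\mathsf P_{s,x}$.

Call a choice of intensities on a finite time interval an *$(M,\varepsilon)$-exchange* if it has two properties:

* started at $0$, the process ends in a positive state with probability at least $1-\varepsilon$;
* started at any of $1,\dots,M$, it ends at $0$ with probability at least $1-\varepsilon$.

By adding idle time we may assume that the interval has length at least one.

Suppose that exchanges exist for all $M$ and $\varepsilon$. Fix $\eta>0$ and put $\varepsilon_i=\eta2^{-i-2}$ and $T_1=0$. Once the intensities are defined on $[0,T_i)$, choose $M_i$ with $\mathsf P_{0,x}(X(T_i)>M_i)\le\varepsilon_i$ for all $x\le i$. Then place an $(M_i,\varepsilon_i)$-exchange on the next interval $[T_i,T_{i+1})$.

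For $i\ge x$, exactly one of $X(T_i)$ and $X(T_{i+1})$ is zero with $\mathsf P_{0,x}$-probability at least $1-2\varepsilon_i$. The Borel–Cantelli lemma gives $\mathsf P_{0,x}(\mathcal R)=1$. Since $p_{xx}(0,s)>0$, also $\mathsf P_{s,x}(\mathcal R)=1$. For $x=0$ and for $x=1$ the alternation holds for all $i$ with probability at least $1-\eta/2$, and the two phases are opposite. This proves the following.

**Lemma 1.** *If $(M,\varepsilon)$-exchanges with a common bound $L$ exist for all $M$ and $\varepsilon>0$, then for every $\eta>0$ some concatenation of them is recurrent and satisfies $\delta_{0,t}(0,1)\ge1-\eta$ for all $t$.*

## 3. Ergodicity bounds for state-dependent intensities

Assume that for some $c\in(0,1]$ and almost all $t$,
$$
r_n(t)\ge c\sum_{k\ge n}r_k(t)\quad(n\ge1),\qquad \beta_m(t)\ge c\,\beta_n(t)\quad(1\le m<n). \tag{1}
$$
Start two copies from $x<y$ at time $s$, and let $\tau$ be the first time at which this strict order fails. The copies move independently, with one exception. In states $1\le m<n$ they have a common catastrophe with intensity $c\beta_n$, and separate ones with intensities $\beta_m-c\beta_n$ and $(1-c)\beta_n$.

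The order can fail in three ways. A birth or death step that breaks it produces a meeting. By (1), at least a fraction $c$ of the intensity of batches that break it produces a meeting. The same is true of the catastrophes of the upper copy. Hence the probability of a meeting at a time $\tau\le t$ is at least $c\,\mathsf P(\tau\le t)$. The upper copy cannot reach $0$ before $\tau$, so
$$
\delta_{s,t}(x,y)\le1-c\,\mathsf P_{s,y}(\sigma\le t),\qquad x<y. \tag{2}
$$

Let the process be recurrent. Write $\mathbf p^*(s)-\mathbf p^{**}(s)$ as a multiple of a mixture of differences of point masses, pairing its positive and negative parts. By (2) and dominated convergence,
$$
\lim_{t\to\infty}\|\mathbf p^*(t)-\mathbf p^{**}(t)\|\le(1-c)\|\mathbf p^*(s)-\mathbf p^{**}(s)\|.
$$
Letting $s\to\infty$ shows that the limit is zero.

**Theorem 1.** *Under (1) the bound (2) holds, and recurrence implies weak ergodicity.*

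Now let $r_n(t)=g_nr(t)$ and $\beta_n(t)=b_n\beta(t)$. We construct exchanges when either part of (1) fails for every $c$. In each phase below, the intensities that are not named vanish, and the phase is taken sufficiently long unless its length is given.

Suppose first that $g_n<\varepsilon G_n$ for some $n$.

1. Put $\lambda_k=1$ for $1\le k<n$ and $\mu_k=1$ for $k>n$. The states $1,\dots,M$ move to $n$, and $0$ stays.
2. Put $r=1$, and $\mu_k=1$ for $k<n$. The state $n$ stays. From $0$, batches are repeated until one has size at least $n$. Its size exceeds $n$ with probability $1-g_n/G_n$.
3. Put $\mu_k=1$ for $k\le n$. The state $n$ moves to $0$, and higher states stay.

This is an $(M,2\varepsilon)$-exchange.

Suppose next that $b_m<\varepsilon b_n$ for some $m<n$. Choose $N>n$ with $G_N<\varepsilon$.

1. Move $1,\dots,M$ to $N$ as above.
2. Put $r=1$, $\lambda_k=1$ for $k<m$, and $\mu_k=1$ for $m<k<N$. The state $N$ stays, and $0$ moves to $m$ unless the batch has size at least $N$.
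3. Put $\mu_k=1$ for $k>n$. The state $N$ moves to $n$, and $m$ stays.
4. Put $\beta=1$ for a time $\varepsilon^{-1/2}/b_n$. The state $n$ escapes a catastrophe with probability $\exp(-\varepsilon^{-1/2})$, and $m$ suffers one with probability at most $\varepsilon^{1/2}$.

The total error tends to zero with $\varepsilon$. Lemma 1 and Theorem 1 now give the first criterion.

**Theorem 2.** *Fix a distribution $(g_n)$ and a bounded nonnegative sequence $(b_n)$. Consider all processes with $r_n(t)=g_nr(t)$, $\beta_n(t)=b_n\beta(t)$ and uniformly bounded $\lambda_n,\mu_n,r,\beta$. Every recurrent process of this class is weakly ergodic if and only if there is $c>0$ such that $g_n\ge cG_n$ for all $n$ and $b_m\ge cb_n$ for all $1\le m<n$.*

## 4. Ergodicity bounds for the queue

From now on $S\ge1$ is fixed and
$$
\lambda_n(t)=\lambda(t),\quad\mu_n(t)=\min(n,S)\mu(t),\quad\beta_n(t)=\beta(t),\quad r_n(t)=g_nr(t). \tag{3}
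$$
Put $\Gamma=\sup_nn^2G_n$. In Sections 4.1 and 4.2 we take $\beta\equiv0$.

### 4.1. Comparison with a free walk

The *free walk* moves on $\mathbb Z$, up with intensity $\lambda(t)$ and down with intensity $\nu(t)=S\mu(t)$. Its law is $\tilde{\mathsf P}_{s,x}$. We call $\int_s^t(\lambda+\nu)$ the *clock length* of $[s,t]$. It is the variance of the increment of the walk over $[s,t]$.

We use two standard facts.

First, let $\phi$ be the distribution of the walk after clock length $v$, and let $\bar m$ be its mean. Then $\phi$ is log-concave, hence unimodal, and
$$
\sup_k\Big|\sqrt v\,\phi(k)-(2\pi)^{-1/2}e^{-(k-\bar m)^2/2v}\Big|\to0\qquad(v\to\infty). \tag{4}
$$
The convergence is uniform in the intensities, because the centred characteristic function has modulus $e^{-v(1-\cos\theta)}$ and logarithm $-v\theta^2/2+O(v|\theta|^3)$.

Second, take finitely many independent Poisson processes. Two events that are both increasing in some of these processes and both decreasing in the others are nonnegatively correlated. This is the Harris–FKG inequality [12, Theorem 20.4].

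We begin by bounding the number $N$ of down-steps that a free walk from $x\ge1$ makes from the states $1,\dots,S-1$ up to time $\sigma$. Condition on the up-steps and use $\int\nu$ as time. The walk becomes $Z(v)=f(v)-\Pi(v)$, where $f$ is deterministic and nondecreasing and $\Pi$ is a unit Poisson process. For a finite horizon $\bar v<\int_s^\infty\nu$ put
$$
\Phi(n)=\int_0^{\bar v}\mathsf P(\sigma>v,\ Z(v)\le n)\,dv .
$$
Let $\Lambda<\infty$ be the supremum of $\Phi(n)/n^2$ over positive multiples $n$ of $10$.

Fix such an $n$ and put $u=n^2/100$. For $v\ge u$ write $Z(v)=U(v)-\xi$, where $\xi=\Pi(v)-\Pi(v-u)-u$. The variable $\xi$ is independent of $U(v)$ and $\{\sigma>v-u\}$ jointly. Put
$$
\Psi(k)=\int_{u\le v\le\bar v}\mathsf P(\sigma>v-u,\ U(v)\le k)\,dv .
$$
We have $\int\mathsf P(v-u<\sigma\le v)\,dv\le u$. Since $u$ is a positive integer, $\mathsf P(\xi\ge0)\ge\frac12$ and $\mathsf P(\xi\ge2n)=\mathsf P(\xi\ge20\sqrt u)\ge c_0$, where $c_0>0$ is absolute. Therefore
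$$
\Psi(2n)\le u/c_0,\qquad\Psi(k)\le2u+2\Phi(k).
$$
Now split according to the dyadic range of $U(v)$ and use $\mathsf E\xi^4\le4u^2$:
$$
\begin{aligned}
\Phi(n)&\le u+\Psi(2n)+\sum_{j\ge1}\Psi(2^{j+1}n)\,\mathsf P(\xi\ge2^{j-1}n)\\
&\le u+\frac u{c_0}+\sum_{j\ge1}2\big(u+4^{j+1}\Lambda n^2\big)\frac{64}{10^4\,16^j}
\le\Big(2+\frac1{c_0}\Big)u+\frac{\Lambda n^2}2 .
\end{aligned}
$$
So $\Lambda$ is bounded by an absolute constant. Applying this to $\Phi(10S)$ and increasing $\bar v$ gives $\mathsf EN\le C_0$, where $C_0>0$ depends only on $S$.

Until it empties, the queue can be built from the steps of the free walk by accepting a down-step from $k<S$ with probability $k/S$. Given the free path, the two paths agree up to $\sigma$ with probability at least $S^{-N}$. Since $\mathsf P(N>m)\le C_0/m$, we obtain the following comparison.

**Lemma 2.** *Let $\beta\equiv0$. For every event $F$ determined by the path up to $\sigma$, and all $x,m\ge1$,*
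$$
\tilde{\mathsf P}_{s,x}(F)\le S^m\,\mathsf P_{s,x}(F)+C_0/m .
$$

Next let $\pi(k)$ be the probability that the free walk from $x\ge1$ is at $k$ after clock length $v$ and has not visited $0$. Consider the determinants $\Delta_{kl}=\phi(k)\pi(l)-\pi(k)\phi(l)$, in the manner of Karlin and McGregor [13]. As functions of time they vanish initially, and for $1\le k<l$ they satisfy
$$
\Delta_{kl}'=\lambda(\Delta_{k-1,l}+\Delta_{k,l-1})+\nu(\Delta_{k+1,l}+\Delta_{k,l+1})-2(\lambda+\nu)\Delta_{kl}.
$$
The boundary values are $\Delta_{kk}=0$ and $\Delta_{0l}=\phi(0)\pi(l)\ge0$. This bounded linear system has nonnegative off-diagonal coefficients and nonnegative forcing, so $\Delta_{kl}\ge0$.

Fix $A\ge1$, let $v$ be large, and let $k\le l\le\bar m+A\sqrt v$. If $l\ge\bar m-A\sqrt v$, then (4) shows that $\phi(l)$ is comparable with $\max\phi$. Otherwise $l$ lies to the left of the mode. In both cases $\phi(k)\le C_1\phi(l)$. The inequality $\Delta_{kl}\ge0$ passes this on to $\pi$. (If $\phi(l)=0$, then $\pi(k)\le\phi(k)=0$.)

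**Lemma 3.** *For each $A\ge1$ there are $v_0$ and $C_1$, depending only on $A$, such that $\pi(k)\le C_1\pi(l)$ whenever $v\ge v_0$ and $1\le k\le l\le\bar m+A\sqrt v$.*

### 4.2. The main bound

Assume $\Gamma<\infty$. Between two batches there is a service completion. Hence, on an interval of clock length $v$ and from any initial state,
$$
\mathsf P(\text{some batch has size}\ge z)\le\Gamma(1+v)/z^2,\qquad z>0. \tag{5}
$$

Suppose that for some $s<T$ and $y$,
$$
\mathsf P_{s,y}(\sigma\le T)\ge1-\varepsilon,\qquad\delta_{s,T}(0,y)\ge1-\varepsilon. \tag{6}
$$
We show that this is impossible for small $\varepsilon$. In this subsection all constants depend only on $\Gamma$ and $S$, and $o(1)$ tends to zero with $\varepsilon$ uniformly in all other data.

Let $V(t)$ be the clock length of $[s,t]$. By changing the intensities after $T$ we may assume $V(\infty)=\infty$. Let $t_j$ be the first time at which $V=2^j$. Define $K>0$ by $K^2=2(\Gamma+3)$. Take $v_0,C_1$ from Lemma 3 with $A=13K$, and fix $j_0\ge1$ with $2^{j_0-1}\ge v_0$.

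**Step 1: one path must jump over the other.** Choose a set $\mathcal B$ of states such that $h(t,x)=\mathsf P_{t,x}(X(T)\in\mathcal B)$ satisfies $h(s,0)-h(s,y)\ge1-\varepsilon$. Call a point $(t,x)$ *marked* if $t>T$, or if $t\le T$ and $h(t,x)>\frac12$.

The process $h(t,X(t))$ is a martingale. By Doob's inequality, the queue started at $(s,0)$ visits only marked points with probability at least $1-2\varepsilon$. Likewise, the queue started at $(s,y)$ visits a marked point by the time it empties with probability at most $3\varepsilon$.

Let $X$ be the queue started at $(s,0)$ and let $Y$ be an independent free walk started at $(s,y)$. For the rest of the argument $\sigma$ is the time at which $Y$ reaches $0$. Let $E_t$ be the event that $Y$ visits a marked point during $[s,\min(t,\sigma)]$, and let $E_\infty=\bigcup_tE_t$. Lemma 2 gives
$$
\mathsf P(E_\infty)=o(1). \tag{7}
$$

Let $H$ be the event that $X$ visits only marked points and $E_\infty$ fails. Then $\mathsf P(H)=1-o(1)$. On $H$ we have $\sigma\le T$ and $X\ne Y$ throughout $[s,\sigma]$.

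Let $\tau$ be the first time at which $X\ge Y$, and put $D=X(\tau)-Y(\tau)$. The two paths almost surely have no common jump times. So on $H$ we have $\tau<\sigma$ and $D\ge1$, and at time $\tau$ the queue receives a batch of size $X(\tau)\ge D$. Since $\sigma$ is independent of $X$, (5) gives
$$
\mathsf P\big(H,\ D>K\sqrt{1+V(\sigma)}\big)\le\Gamma/K^2. \tag{8}
$$

**Step 2: the overshoot is large, and $Y$ reaches the origin soon after $\tau$.** Condition on the history up to $\tau$, on the event $\{\tau<\sigma,\ D\ge1\}$. Put $v=D^2/(5K^2)$. Let $q$ be the conditional probability that $Y$ avoids $0$ during the next $v$ clock units. Clearly $q\ge e^{-v}$.

Replace $X$ after $\tau$ by an independent free walk $\tilde X$. In clock time, $\tilde X-Y$ is a symmetric simple random walk with jump rate $2$. The probability that its increment over $v$ clock units is at most $-D$ is positive for each $D\ge1$ and has a positive limit as $D\to\infty$. So it is at least a constant $c_1>0$.

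This event and the survival of $Y$ are both increasing in the up-steps of $Y$ and the down-steps of $\tilde X$, and both decreasing in the other steps. By Harris–FKG, $\tilde X$ meets $Y$ before either reaches $0$ with probability at least $c_1q$.

Apply Lemma 2 conditionally on the path of $Y$, and take expectations. A meeting of $X$ and $Y$ before $\sigma$ excludes $H$, so for every $m$
$$
c_1\,\mathsf E[q;\ \tau<\sigma,\ D\ge1]\le S^m(1-\mathsf P(H))+C_0/m .
$$
The left side is therefore $o(1)$. Using first the definition of $q$ and then $q\ge e^{-v}$, we get
$$
\mathsf P\Big(H,\ V(\sigma)-V(\tau)>\frac{D^2}{5K^2}\Big)=o(1),\qquad
\mathsf P\big(H,\ D\le K\sqrt{1+2^{j_0+1}}\big)=o(1). \tag{9}
$$

**Step 3: reduction to one time scale.** On $H$, outside the events in (8) and (9),
$$
V(\sigma)>2^{j_0+1},\qquad V(\sigma)-V(\tau)\le\frac{1+V(\sigma)}5<\frac{V(\sigma)}2 .
$$
Choose $j$ with $t_j\le\tau<t_{j+1}$. Then $j\ge j_0$, $\sigma<t_{j+2}$ and $D\le d_j$, where $d_j=3K2^{j/2}$.

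Put $\bar m_j=\mathsf E[Y(t_j)\mid Y(t_{j-1})]$ and $U_j=\{Y(t_j)>\bar m_j+d_j\}$. Given the path up to $t_{j-1}$, the event $U_j$ has probability at most $K^{-2}$ by Chebyshev's inequality. By Harris–FKG it is nonpositively correlated with $\{\sigma\le t_{j+2}\}$. Hence
$$
\sum_j\mathsf P(U_j,\ t_{j-1}<\sigma\le t_{j+2})\le K^{-2}\sum_j\mathsf P(t_{j-1}<\sigma\le t_{j+2})\le3/K^2 .
$$
Define
$$
H_j=H\cap\{t_j\le\tau<\sigma<t_{j+2},\ \ D\le d_j,\ \ Y(t_j)\le\bar m_j+d_j\}.
$$
By the choice of $K$,
$$
\sum_{j\ge j_0}\mathsf P(H_j)\ge\tfrac12-o(1). \tag{10}
$$

**Step 4: the jump must land in a corridor.** Fix $j\ge j_0$. Let $\mathcal G$ be generated by the path of $Y$ up to $t_{j-1}$ and by its increments after $t_j$. We condition on $\mathcal G$. We may assume that $\sigma>t_{j-1}$ and that $E_{t_{j-1}}$ fails, since otherwise $H_j$ is impossible.

For $k\ge1$ and $t\ge t_j$ consider the parallel paths
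$$
Y_k(t)=k+Y(t)-Y(t_j),
$$
which are determined by $\mathcal G$. Let $\theta_k$ be the smaller of $t_{j+2}$ and the time at which $Y_k$ reaches $0$. It is nondecreasing in $k$. Call $k$ *bad* if $Y_k$ visits a marked point during $[t_j,\theta_k]$, and *good* otherwise. With $\pi(k)=\mathsf P(Y(t_j)=k,\ \sigma>t_j\mid\mathcal G)$ we have
$$
\sum_{k\text{ bad}}\pi(k)\le\mathsf P(E_{t_{j+2}}\setminus E_{t_{j-1}}\mid\mathcal G). \tag{11}
$$

Suppose that $H_j$ occurs and $Y(t_j)=k$. Then $k$ is good. The index $k+D$ is bad, because $Y_{k+D}(\tau)=X(\tau)$. Let $J=\{a+1,\dots,a+W\}$, with $W\le\infty$, be the maximal interval of bad indices containing $k+D$, and put $i=a+1-k$. Then
$$
1\le i\le D\le d_j,\qquad 2\le a+1\le\bar m_j+2d_j. \tag{12}
$$

Let $W<\infty$. The indices $a$ and $a+W+1$ are good, so $X$ meets neither $Y_a$ nor $Y_{a+W+1}$ during $[\tau,\theta_a]$. While $X$ is above $Y_a$ it is positive and moves by unit steps, so it cannot cross them either. Thus the following event $F(J,i)$ occurs:

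> At some time in $[t_j,\theta_a]$ the queue $X$ receives a batch of size at least $i$, and from then until $\theta_a$ it stays strictly between $Y_a$ and $Y_{a+W+1}$.

Given $\mathcal G$, this event depends only on $X$.

By (4) there is an absolute $\kappa\ge1$ such that a free increment over clock length $\kappa W^2$ takes each value with probability at most $1/(2W)$. Cut $[t_j,\theta_a]$, starting from the right end, into pieces of this clock length; the leftmost piece may be shorter.

At each time the corridor consists of $W$ positive states. So a free walk starting in it leaves it during a full piece with probability at least $\frac12$, and this event is determined by the path up to its first visit to $0$. By Lemma 2 with $m=\lceil4C_0\rceil$, the queue leaves with probability at least $c_2=S^{-m}/4$. Summing over the piece that contains the batch, and using (5) and the Markov property, we obtain
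$$
\mathsf P(F(J,i)\mid\mathcal G)\le\sum_{n\ge0}\frac{\Gamma(1+\kappa W^2)}{i^2}(1-c_2)^n\le\frac{C_2W^2}{i^2}.
$$
For $W=\infty$ we use the trivial bound $1$. Since $X$ and $Y$ are independent,
$$
\mathsf P(H_j\mid\mathcal G)\le\sum_J\ \max_{k\le a}\pi(k)\sum_{1\le i\le d_j}\min\Big(1,\frac{C_2W^2}{i^2}\Big),
$$
where $J$ runs over the maximal bad intervals whose left end satisfies (12).

The inner sum is at most $C_3\min(W,\lfloor d_j\rfloor)$. Each of the first $\min(W,\lfloor d_j\rfloor)$ elements $l$ of $J$ satisfies
$$
l\le\bar m_j+3d_j\le\bar m_j+13K\sqrt{2^{j-1}}.
$$
For these $l$, Lemma 3 gives $\max_{k\le a}\pi(k)\le C_1\pi(l)$. So the term belonging to $J$ is at most $C_1C_3\sum_{l\in J}\pi(l)$. By (11) and (7),
$$
\sum_{j\ge j_0}\mathsf P(H_j)\le C_1C_3\sum_j\mathsf P(E_{t_{j+2}}\setminus E_{t_{j-1}})\le3C_1C_3\,\mathsf P(E_\infty)=o(1).
$$
For small $\varepsilon$ this contradicts (10). We have proved the following bound.

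**Theorem 3.** *Consider the queue (3) with $\beta\equiv0$ and $\Gamma<\infty$. There is $\varepsilon_0>0$, depending only on $\Gamma$ and $S$, such that for all bounded $\lambda,\mu,r$, all $s<t$ and all $y$,*
$$
\mathsf P_{s,y}(\sigma\le t)\ge1-\varepsilon_0\quad\Longrightarrow\quad\delta_{s,t}(0,y)\le1-\varepsilon_0 .
$$

### 4.3. The limiting distance

We now allow catastrophes as in (3), and assume $\Gamma<\infty$ and $\int_0^\infty(\lambda+\mu+\beta)=\infty$. Let $\mathsf P^*$ and $\mathsf P^{**}$ be the laws for two initial distributions.

If $\int_0^\infty\beta=\infty$, then $\mathcal R$ has probability one, and $\|\mathbf p^*(t)-\mathbf p^{**}(t)\|\le2\exp(-\int_0^t\beta)\to0$ by [4, Theorem 1].

So let $\int_0^\infty\beta<\infty$. A queue started at time $s$ can be coupled to agree forever with the catastrophe-free queue, except with probability $\int_s^\infty\beta$. The limits as $s\to\infty$ that appear in the two cases below therefore hold for the catastrophe-free queue as well.

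We use the standard identity [10, 14]
$$
\lim_{t\to\infty}\|\mathbf p^*(t)-\mathbf p^{**}(t)\|=2\sup_F|\mathsf P^*(F)-\mathsf P^{**}(F)|, \tag{13}
$$
where $F$ runs over the tail $\sigma$-field. Fix a tail event $F$ and put $\mathsf P=\frac12(\mathsf P^*+\mathsf P^{**})$. The events "$0$ is visited after time $s$" decrease to $\mathcal R$. By Lévy's zero–one law, $\mathsf P$-almost surely as $s\to\infty$,
$$
\mathsf P_{s,X(s)}(F)\to\mathbf 1_F,\qquad\mathsf P_{s,X(s)}(\sigma<\infty)\to\mathbf 1_{\mathcal R}. \tag{14}
$$

Suppose that $F$ splits $\mathcal R$ into two parts of positive probability. Take a path satisfying (14) from each part. Let $s\to\infty$ along times at which the first path is at $0$, and let $y$ be the position of the second. Then $\mathsf P_{s,y}(\sigma<\infty)\to1$, while
$$
\inf_t\delta_{s,t}(0,y)\ge|\mathsf P_{s,0}(F)-\mathsf P_{s,y}(F)|\to1.
$$
This contradicts Theorem 3.

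Suppose that $F$ splits the complement of $\mathcal R$. In the same way we find times $s\to\infty$ and states $x,y$ with
$$
\inf_t\delta_{s,t}(x,y)\to1,\qquad\mathsf P_{s,x}(\sigma<\infty)+\mathsf P_{s,y}(\sigma<\infty)\to0.
$$
Run independent catastrophe-free copies from $x$ and $y$, and stop when they meet or one of them empties. The upper copy is served at least as fast as the lower one. So the stopped distance is a nonnegative supermartingale, and it converges. Before stopping it makes unit jumps with intensity at least $\lambda+\mu$, which is not integrable. Hence the stopping time is almost surely finite, and
$$
\inf_t\delta_{s,t}(x,y)\le\mathsf P_{s,x}(\sigma<\infty)+\mathsf P_{s,y}(\sigma<\infty).
$$
This is again a contradiction.

Thus $\mathcal R$ generates the tail $\sigma$-field up to $\mathsf P$-null sets, and (13) gives the following formula.

**Theorem 4.** *For the queue (3) with $\Gamma<\infty$ and $\int_0^\infty(\lambda+\mu+\beta)\,dt=\infty$, and for any two initial distributions,*
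$$
\lim_{t\to\infty}\|\mathbf p^*(t)-\mathbf p^{**}(t)\|=2\,|\mathsf P^*(\mathcal R)-\mathsf P^{**}(\mathcal R)| .
$$

Recurrence forces $\int_0^\infty(\mu+\beta)=\infty$. So every recurrent queue (3) with $\Gamma<\infty$ is weakly ergodic.

For an explicit condition, suppose that
$$
\int_0^\infty(\lambda+\mu)=\infty,\qquad
\liminf_{t\to\infty}\frac{\int_0^t(\lambda-S\mu)}{\big(\int_0^t(\lambda+S\mu)\big)^{1/2}}<+\infty. \tag{15}
$$
The central limit theorem gives $\inf_{s,x}\tilde{\mathsf P}_{s,x}(\sigma<\infty)>0$. By Lemma 2 the same holds for the queue, since catastrophes can only make it empty earlier. The second limit in (14) then shows that $\mathcal R$ has probability one.

**Corollary 1.** *If $\Gamma<\infty$ and (15) holds, then the queue (3) is recurrent and weakly ergodic for all bounded $r(t)$ and $\beta(t)$, including $\beta\equiv0$.*

## 5. Necessity of the tail condition

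Let $\Gamma=\infty$ and $\beta\equiv0$. We build exchanges from three regimes, in each of which the other intensities vanish:

* *arrivals*: $\lambda=1$;
* *service*: $S\mu=1$;
* *service with batches*: $S\mu=r=1$.

The plan is to hold a nonempty queue near a high level until the initially empty queue has jumped over it.

There are infinitely many $n$ such that $k^2G_k\le n^2G_n$ for all $k\le n$. Let $n\to\infty$ along them, with $M$ fixed, and put
$$
Q=n\sqrt{G_n},\qquad w=nQ^{-1/3}.
$$
Then $Q\to\infty$ and $n^{2/3}\le w=o(n)$. Since $G_k\le Q^2/k^2$ for $k\le n$, the batch size $B$ satisfies
$$
\mathsf P(B\ge n/8)\le64G_n,\qquad\mathsf E\min(B,n)\le2Q. \tag{16}
$$

**One period of batches.** Run service with batches for a time $n/4$, starting from $0$. Let $I$ be the expected number of batches, and put $\rho=IG_n$.

The entrances to $0$ form a renewal process. A batch of size $B$ has mean service time at most $SB$. So the cycle length truncated at $n$ has mean at most $1+2SQ\le3SQ$. By Wald's identity, the expected number of cycles beginning in $[0,n/8]$ is at least $n/(24SQ)$. Each of them produces a batch before time $n/4$ with probability at least $\frac12$. Hence
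$$
\rho\ge Q/(48Sn). \tag{17}
$$

Given $a\in[n/2,3n/4]$, call a batch of size $B$ arriving at time $t\le n/4$

* *low* if $B+t<a-2w$;
* *middle* if $|B+t-a|\le2w$;
* *high* if $B+t>a+2w$.

For large $n$ a middle batch has $B\ge n/8$, and a given batch is middle only for $a$ in an interval of length $4w$. By (16) and averaging over $a$, we can fix $a$ so that the expected number of middle batches is at most
$$
I\cdot\frac{16w}n\cdot64G_n=1024\,\rho\,Q^{-1/3}. \tag{18}
$$

Every batch of size at least $n$ is high, so the expected number of high batches is at least $\rho$. A high batch at time $t$ has size greater than $n/2-t$. By Markov's inequality, it is served within the remaining time $n/4-t$ with probability at most $\frac12$. The expected number of high batches is therefore at most twice the probability that there is one. Thus
$$
\mathsf P(\text{there is a high batch})\ge\rho/2, \tag{19}
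$$
and in particular $\rho\le2$.

**The schedule.** A *round* consists of service with batches for a time $n/4$, then service for $a-w-n/4$, then arrivals for $a-w$. Batches are classified by the time elapsed in their round. The whole schedule has three parts:

1. arrivals for a time $a$;
2. $m=\lceil Q^{1/6}/\rho\rceil$ rounds;
3. service for a time $a+w$.

We have $m\rho\le3Q^{1/6}$. By (17), $m=O(n)$, and the total duration is $O(mn)=O(n^2Q^{-5/6})=o(w^2)$.

Build the queue from a free walk $Z$ with $Z(0)=0$, together with independent batches and acceptance decisions. The queue has the same increments as $Z$ while it is at least $S$, and also while it is positive during arrivals. The mean $z(t)$ of $Z(t)$ first rises to $a$. In each round it falls to $w$ and returns to $a$. Finally it falls to $-w$. By Kolmogorov's inequality, with probability $1-o(1)$,
$$
|Z(t)-z(t)|\le w/8\quad\text{throughout the schedule}. \tag{20}
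$$

A queue with fewer than $S$ customers is emptied by a time $w/2$ of service, except with probability at most $Se^{-w/(2S)}$. We use this at no more than $m+1$ fixed times, so the total exceptional probability is $o(1)$.

**Start from $x\in\{1,\dots,M\}$.** Let $n$ be so large that $M,S\le w/8$. Under (20), $X=x+Z$ until the last part of the schedule. After a time $a+w/2$ of that part, $x+Z<0$, so $X<S$. The remaining time $w/2$ empties the queue.

**Start from $0$.** The first part leaves the queue empty. Consider a round that begins at $0$ and has only low batches, the last one of size $B$ at time $t$. Under (20), between the times $t$ and $a-3w/2$ of the round, $Z$ falls by at least $a-7w/4-t>B$. So $X<S$ at time $a-3w/2$. The remaining service empties the queue, and it stays empty during the arrivals. A round that begins at $0$ and has no batches also ends at $0$. Hence, with probability $1-o(1)$, every round begins at $0$ until a middle or high batch occurs.

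By (18), the probability that some round beginning at $0$ has a middle batch is $O(Q^{-1/6})$. By (19), the probability that all rounds begin at $0$ and none has a high batch is at most $(1-\rho/2)^m=o(1)$. So a high batch occurs with probability $1-o(1)$.

Just after a high batch, $X-z=B-(a-t)>2w$. Under (20) it follows that $X\ge z+7w/4\ge3w/4>S$ for the rest of the schedule.

The schedule is therefore an $(M,o(1))$-exchange. Together with Lemma 1 and Theorem 4, this proves the main result.

**Theorem 5.** *Fix $S\ge1$ and a batch distribution $(g_n)$. Every recurrent queue (3) with bounded $\lambda,\mu,r,\beta$ is weakly ergodic if and only if*
$$
\sup_n\ n^2\sum_{k\ge n}g_k<\infty .
$$
*If this fails, then for every $\eta>0$ there is a recurrent queue (3) with $\beta\equiv0$ and piecewise constant $\lambda,S\mu,r\in\{0,1\}$ such that $\delta_{0,t}(0,1)\ge1-\eta$ for all $t$.*

## 6. Examples

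**Example 1.** The examples in [4] use $g_n\propto4^{-n}$ and $g_n\propto n^{-10}$. For the first law $g_n/G_n=3/4$, and for the second $g_n/G_n\sim9/n$. They lie on opposite sides of the criterion in Theorem 2, while both satisfy that of Theorem 5.

Take the first law, and keep only the term $1/n$ of the catastrophe intensity $2+\cos2\pi t+1/n$ used in [4]. Then $\inf_n\beta_n=0$. Until it empties, the process grows at most linearly, so the accumulated catastrophe intensity along an infinite excursion would diverge. The process is therefore recurrent. By Theorem 1 it is weakly ergodic for all uniformly bounded $\lambda_n(t)$, $\mu_n(t)$ and $r(t)$, however high the load.

**Example 2.** In (3) let $\mu=1$, $\beta=0$ and $\lambda(t)=S(1+\sin\ln(1+t))$, so that there are longer and longer periods of overload. The integral
$$
\int_0^t(\lambda-S\mu)=\frac S2\Big(1+(1+t)\big(\sin\ln(1+t)-\cos\ln(1+t)\big)\Big)
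$$
is negative for arbitrarily large $t$. By Corollary 1 the queue is weakly ergodic for every bounded $r(t)$, provided $G_n=O(n^{-2})$.

**Example 3.** For $g_n\propto n^{-\alpha}$, the condition of Theorem 5 holds exactly when $\alpha\ge3$. The case $\alpha=3$ is included although the variance is infinite. For $2<\alpha<3$ the batches have a finite mean, as assumed in the queueing model of [4]. Nevertheless, there is a recurrent queue with these batches that is not weakly ergodic.

## 7. Conclusion

We have found exactly when recurrence forces weak ergodicity in two classes of processes with a fixed batch distribution. With arbitrary birth and death intensities, the batch tail must shrink by a fixed factor at every step, and the catastrophe profile must be nonincreasing up to a constant factor. For the $M_t/M_t/S$ queue with state-independent catastrophes, the threshold is a tail of order $n^{-2}$.

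We have not computed the constant in Theorem 3, and we give no rate of convergence in Theorem 4. The criterion for the queue with state-dependent catastrophes remains open. The schedules of Section 5 use arrivals and service in nearly equal proportions, so it is also natural to ask how the threshold changes under a uniformly subcritical load.
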